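# Bootstrapping the Probability of Good Selection: Frequentist Guarantees for Any Number of Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Bootstrap ranking-and-selection (R&S) procedures stop once every pairwise difference has been estimated precisely. A more direct rule, standard in Bayesian R&S, accepts the sample best when its bootstrap (or posterior) probability of being within $d$ of the best reaches $1-a$. We determine what this rule guarantees for normal estimators with known covariance, in the worst case over the number of systems, their means and their covariance matrix. The probability of accepting a system more than $Cd$ below the best can be arbitrarily close to one if $C<1+\sqrt2$. As $a\to0$, the worst case is $a^{(C-1-\sqrt2)^2+o(1)}$ if $1+\sqrt2<C\le2+\sqrt2$, and $a^{1+o(1)}$ for larger $C$. The underlying bounds are explicit. They yield sequential procedures that adapt to performance gaps and common random numbers, with thresholds free of the number of systems. With the ordinary bootstrap, our eliminating procedure has a finite-sample error bound for means of bounded outputs. For a fixed number of systems, it is asymptotically valid for any performance measure whose estimator is asymptotically normal and consistently bootstrapped.

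## 1 Introduction

A fixed-precision R&S procedure needs a rule for deciding that it has simulated enough. Frequentist rules protect against every configuration of the systems, usually by dividing the allowable error among pairwise comparisons. Bayesian rules stop when the posterior probability of good selection (PGS) is high. They automatically discount systems that are clearly inferior or nearly duplicate one another, but their guarantee is an average over a prior.

Lee and Nelson (2016) used the bootstrap to build frequentist procedures for general performance measures. Their procedures exploit common random numbers (CRN) without the Bonferroni inequality, but what they bootstrap is the coverage of all pairwise confidence intervals. The resulting sample size ignores the gaps between systems, and no system is eliminated. Their paper ends by pointing to both inefficiencies.

The natural remedy is to bootstrap the PGS itself. The difficulty is that this bootstrap probability is not a consistent estimator of the true PGS when systems are nearly tied. For normal estimators it equals the flat-prior posterior PGS. We therefore face a question common to both branches of R&S: *does a high bootstrap or posterior PGS imply any frequentist guarantee that does not deteriorate with the number of systems?*

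For normal estimators with known covariance, the answer is no at the stated tolerance, and yes once the tolerance is multiplied by a universal constant. With the multiplier $2+\sqrt2$, a bootstrap PGS of $\Phi(z)$, $z\ge3$, yields a frequentist error of at most $1-\Phi(z-2.2)$, where $\Phi$ is the standard normal distribution function. This holds for any number of systems, any means and any covariance matrix. No smaller multiplier preserves the exponent of the error probability, and we find the exact exponent for smaller multipliers. We then convert the result into sequential procedures and carry it over to non-normal outputs.

The constant $2.2$ is not optimized. At an error level of 5%, the Bonferroni inequality gives a lower threshold until there are about 800 systems, and it needs no multiplier. Our contribution is a guarantee that survives for arbitrarily many systems. We report no experiments.

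Section 2 reviews earlier work and Section 3 states the procedures. Sections 4 and 5 analyze normal and general outputs. Section 6 gives an illustration, and Section 7 concludes. Proofs are in the Appendix.

## 2 Background

Let $\Theta=(\theta_1,\ldots,\theta_k)^\top$ contain the performance measures of $k\ge2$ systems, with larger being better. Fix a best system $b$. For $\mathbf y\in\mathbb R^k$, define the loss of system $i$ by
$$L_i(\mathbf y)=\max_l y_l-y_i .$$
System $i$ is *$\delta$-good* if $L_i(\Theta)\le\delta$. Let $\widehat\Theta$ estimate $\Theta$, let $M$ be the index of its largest component, and let $\widehat\Theta^*$ be a bootstrap replicate. We write $\Pr^*$ for probability given the data, and treat it as computed exactly. The *bootstrap PGS* of system $i$ at tolerance $d$ is
$$P_i^*(d)=\Pr{}^*\{L_i(\widehat\Theta^*)\le d\}.$$

Write $\bar\Phi=1-\Phi$. The *normal model* is
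$$\widehat\Theta=\Theta+\mathbf Z,\qquad \widehat\Theta^*=\widehat\Theta+\mathbf Z^*,\qquad \mathbf Z,\mathbf Z^*\ \text{i.i.d. } N(0,\Sigma), \tag{1}$$
where $\Sigma$ is any covariance matrix, possibly singular. This is exact for normal means with known covariance, and it is the large-sample limit of the settings in Lee and Nelson (2016). Their rule, which extends Swanepoel et al. (1983), waits until the range of the components of $\widehat\Theta^*-\widehat\Theta$ is at most $\delta$ with high bootstrap probability.

Stopping on the posterior PGS is studied by Branke et al. (2007) and Eckman and Henderson (2022). Görder and Kolonko (2014) give a Bayesian procedure for use with CRN. The closest frequentist analysis that we know is Shang et al. (2020). They calibrate the posterior probability of being best for independent normal systems, using a threshold that depends on $k$ through a union bound. In model (1), the union bound says that each system that is not $d$-good attains $P_i^*(d)\ge1-a$ with probability at most $a$, so the error is at most $(k-1)a$. Frazier (2014) avoids this factor for independent systems by means of a special prior on slippage configurations. His guarantee assumes that the best system leads by at least the indifference zone.

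Efron and Tibshirani (1998) explain why bootstrap probabilities of regions are not confidence levels, and Hall and Miller (2009) show that the bootstrap can be inconsistent for ranks. Valid inference that adapts to the set of plausible winners can be obtained by other constructions. These include localized complexities (Koltchinskii, 2006), conditioning (Andrews et al., 2024) and preliminary screening (Zrnic and Fithian, 2024). Our results concern the bootstrap PGS itself.

## 3 Procedures

Throughout, $0<\alpha\le0.4$, $\delta>0$ and $\lambda=1+\sqrt2$. Elimination uses the penalized difference
$$T_{ij}(\mathbf y)=y_j-y_i+\lambda L_i(\mathbf y).$$
The penalty corrects for having chosen system $i$ by looking at the data. It vanishes in every resample that system $i$ wins.

**Bootstrap R&S procedure with elimination**

1. Specify $n_0\ge1$ and $0<d\le\delta/(2+\sqrt2)$. Set $\mathcal I=\{1,\ldots,k\}$ and $r=1$.
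2. Set $n_r=2^{r-1}n_0$ and $z_r=2.2+\bar\Phi^{-1}\big(\alpha/(r(r+1))\big)$.
3. Obtain $n_r$ new replications of the systems in $\mathcal I$, with or without CRN. Using only these replications and systems, compute $\widehat\Theta$, $M$ and the bootstrap distribution, resampling entire output vectors.
4. If $P_i^*(d)\ge\Phi(z_r)$ for some $i\in\mathcal I$, select any such system and stop.
5. Remove from $\mathcal I$ every $j\ne M$ such that $\Pr^*\{T_{ij}(\widehat\Theta^*)\le-d\}\ge\Phi(z_r)$ for some $i\in\mathcal I$. Increase $r$ by one and go to Step 2.

When the output vectors are i.i.d. $N(\Theta,\Sigma)$ with $\Sigma$ known, we use sample means and the bootstrap distribution $N(\widehat\Theta,\Sigma/n)$ at sample size $n$. We call this the *normal case*. For that case we also analyze the usual Bayesian rule, which retains all data and checks after every replication.

**Fully sequential procedure**

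1. Specify $n_0\ge1$ and $1<\kappa\le3/2$. Set $d=(1-\sqrt{\kappa/2})\,\delta$. Obtain $n=n_0$ replications of all systems.
2. Find the integer $r$ with $n_0\kappa^{r-1}\le n<n_0\kappa^r$, and set
$$z'_r=\frac{2.2+\bar\Phi^{-1}\big(\alpha/(2r(r+1))\big)}{\sqrt{2/\kappa-1}} .$$
3. If $P_i^*(d)\ge1-\bar\Phi(z'_r)/2$ for some $i$, select any such system and stop. Otherwise obtain one more replication of all systems, increase $n$ by one and go to Step 2.

The ratio $\delta/d$ tends to $2+\sqrt2$ as $\kappa\downarrow1$. None of the thresholds involves $k$.

## 4 Analysis for Normal Outputs

Our first theorem is the basic guarantee at a fixed sample size.

**Theorem 1.** *In model (1), the following hold for every $k$, $\Theta$ and $\Sigma$.*

*(a) For each fixed $j$ and $z\ge3$,*
$$\Pr\Big\{\Pr{}^*\{T_{ij}(\widehat\Theta^*)<\theta_j-\theta_i\}\ge\Phi(z)\text{ for some }i\Big\}\le\bar\Phi(z-2.2).$$

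*(b) For $z\ge3$,*
$$\Pr\Big\{P_i^*(d)\ge\Phi(z)\text{ and }L_i(\Theta)>(2+\sqrt2)d\text{ for some }i\text{ and }d\ge0\Big\}\le\bar\Phi(z-2.2).$$

*(c) For $z>0$,*
$$\Pr\big\{P_i^*(0)\ge\Phi(z)\text{ and }L_i(\Theta)>0\text{ for some }i\big\}\le2\bar\Phi(z),$$
*and the factor 2 cannot be reduced.*

**Proof.** See Appendix A.2. □

To examine the multiplier, define the worst-case error of accepting the sample best in model (1):
$$\mathcal E(C,a)=\sup_{k,\,\Theta,\,\Sigma,\,d>0}\Pr\{P_M^*(d)\ge1-a,\ L_M(\Theta)>Cd\}.$$

**Theorem 2.** *Let $a=\bar\Phi(z)$ with $z>0$.*

*(a) If $0<C<1+\sqrt2$, then $\mathcal E(C,a)=1$.*

*(b) If $C>1+\sqrt2$, put $x=\min\{1,\,C-1-\sqrt2\}$. Whenever $xz\ge3.3$,*
$$\bar\Phi(xz)\le\mathcal E(C,a)\le\bar\Phi(xz-2.5).$$
*In particular, $\mathcal E(C,a)=a^{x^2+o(1)}$ as $a\to0$.*

*The lower bounds hold even if the systems are required to be independent.*

**Proof.** See Appendix A.3. □

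Thus a posterior PGS of $0.9999$, taken at face value, carries no frequentist guarantee that is uniform in $k$.

**Remark.** A calculation with expectations shows where $1+\sqrt2$ comes from. Unconditionally, $\widehat\Theta^*$ has the law of $\Theta+\sqrt2\,\mathbf Z$. Hence $\mathrm E\max_l\widehat\theta_l^*\ge\mathrm E(\theta_M+\sqrt2Z_M)$, whereas $\mathrm E\widehat\theta^*_M=\mathrm E(\theta_M+Z_M)$. Since $L_M(\Theta)\le Z_M-Z_b$,
$$\mathrm EL_M(\Theta)\le\mathrm EZ_M\le(1+\sqrt2)\,\mathrm EL_M(\widehat\Theta^*).$$

To describe sample sizes, put $\Delta_l=\theta_b-\theta_l$ and
$$\|\mathbf y\|_\Delta=\max_l\frac{|y_l-y_b|}{\max\{\Delta_l,\Delta\}} .$$
Let $Q(\Delta,z)$ be the $\Phi(z)$ quantile of $\|\mathbf Z\|_\Delta$ for $\mathbf Z\sim N(0,\Sigma)$.

**Theorem 3.** *Consider the normal case, with any $k$, $\Theta$, $\Sigma$ and $n_0$.*

*(a) Both procedures terminate, and each selects a $\delta$-good system with probability at least $1-\alpha$.*

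*(b) Run the procedure with elimination using $d=\delta/(2+\sqrt2)$. Let $r_j$ be the first $r$ such that*
$$n_r\ge81\,Q(\max\{\Delta_j,\delta\},z_r)^2 .$$
*With probability at least $1-2\alpha$, every system $j$ receives fewer than $2n_{r_j}$ replications.*

**Proof.** See Appendix A.4. □

The quantity $Q(\delta,z)$ never exceeds the corresponding quantile of $\max_{i,l}|Z_i-Z_l|/\delta$, whose square is the all-pairs sample size at that level. It retains the benefit of CRN, and it also discounts each system by its gap.

## 5 Analysis for General Outputs

We now run the procedure with elimination using the ordinary bootstrap. Output vectors are i.i.d. across replications, with arbitrary dependence across systems.

**Theorem 4.** *Suppose that the outputs lie in $[0,1]$ and that the $\theta_i$ are means, estimated by sample means. Let $\delta\le1$, $d<\delta/(2+\sqrt2)$ and $\eta=\min\{d,\ \delta-(2+\sqrt2)d\}$. For every $k$ and every joint output distribution, the procedure terminates and*
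$$\Pr\{\text{the selected system is not }\delta\text{-good}\}\le\alpha+K\left(\frac{\log k}{n_0\,\eta^{3/2}}\right)^{1/4},$$
*where $K$ is a universal constant.*

**Proof.** See Appendix A.5. □

With $d=\delta/4$, say, an initial sample of order $\delta^{-3/2}\log k$ makes the second term as small as desired. The all-pairs rule can require order $\delta^{-2}\log k$ replications of every system.

For other performance measures we let $\delta\downarrow0$ with $k$ fixed. The output distribution may change with $\delta$, so the gaps can remain comparable to $\delta$.

**Theorem 5.** *Let $k$ be fixed, and let each $\widehat\theta_i$ be computed from the outputs of system $i$. Suppose that there is a matrix $\Sigma$ such that, whenever $n\delta^2$ has a finite positive limit,*

*(i) $\sqrt n(\widehat\Theta-\Theta)$ converges in distribution to $N(0,\Sigma)$;*

*(ii) the bootstrap law of $\sqrt n(\widehat\Theta^*-\widehat\Theta)$ converges weakly, in probability, to $N(0,\Sigma)$.*

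*Take $d=\delta/C$ with $C>2+\sqrt2$, and let $n_0\delta^2\to t_0\in(0,\infty)$. Then*
$$\liminf_{\delta\downarrow0}\Pr\{\text{the procedure stops and selects a }\delta\text{-good system}\}\ge1-\alpha .$$

**Proof.** See Appendix A.6. □

For a fixed distribution, (i) and (ii) are the standard limit theorems for means, variances and quantiles under the conditions used by Lee and Nelson (2016); see also Bickel and Freedman (1981). For these estimators, they are unaffected by shifting each system by an arbitrary amount depending on $\delta$.

## 6 Illustration

Consider the normal case with independent systems, common variance $\sigma^2$ and means spaced $\delta$ apart. The all-pairs rule uses order $k\sigma^2\delta^{-2}\log k$ replications in total.

For integers $m\ge1$ and $u\ge1$, the normal tail bound gives
$$\Pr\Big\{\|\mathbf Z\|_{m\delta}>\frac{\sqrt2\,\sigma u}{m\delta}\Big\}\le\sum_{l\ge1}2e^{-u^2\max\{1,\,l/m\}^2/2}\le4m\,e^{-u^2/2}.$$
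Hence $Q(m\delta,z)^2\le4\sigma^2(m\delta)^{-2}\log(4m/\bar\Phi(z))$, which is summable in $m$. In particular, the stage $r_b$ is bounded by a number $R$ that does not depend on $k$. By Theorem 3(b), with probability at least $1-2\alpha$ the total effort is
$$2kn_0+O\big(\sigma^2\delta^{-2}\log(R/\alpha)\big)$$
or less. The number of systems enters only through the initial sample size term.

## 7 Conclusions

For normal estimators with known covariance, a bootstrap or posterior PGS can be converted into a frequentist guarantee without reference to the number of systems. The conversion requires a tolerance multiplier of at least $1+\sqrt2$, and $2+\sqrt2$ is the smallest multiplier that preserves the error exponent. This permits general-purpose procedures that stop on the selection event and eliminate inferior systems.

Theorem 1(c) suggests that the bound in Theorem 1(b) might be improved to $2\bar\Phi(z)$. We have not proved this. Such a bound would make the thresholds considerably more attractive in practice.

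## A Appendix

### A.1 Auxiliary Results

Let $\gamma$ be the standard normal measure on $\mathbb R^k$. We use three known facts about Borel sets $S$, with Euclidean distances.

**(F1)** (Isoperimetry; Borell, 1975.) For $t>0$, $\gamma\{\mathbf g:\operatorname{dist}(\mathbf g,S)<t\}\ge\Phi(\Phi^{-1}(\gamma(S))+t)$.

**(F2)** (Noise stability; Borell, 1985.) Let $\mathbf g,\mathbf g''$ be jointly normal, each with law $\gamma$, and with cross-covariance $\rho\mathbf I$, where $0<\rho<1$. If $\gamma(S)=1/2$, then
$$\Pr\{\mathbf g\in S,\ \mathbf g''\in S\}\le\frac12-\frac{\arccos\rho}{2\pi}.$$

**(F3)** (Neyman–Pearson lemma.) For every vector $\mathbf v$, $\gamma(S+\mathbf v)\ge\Phi(\Phi^{-1}(\gamma(S))-|\mathbf v|)$.

Our use of (F3) parallels its use in randomized smoothing (Cohen et al., 2019). The next lemma is the main step.

**Lemma A.1.** *Let $1/\sqrt2\le\rho\le\sqrt3/2$ and $\tau=\sqrt{\rho^{-2}-1}$. Let $\mathbf Y,\boldsymbol\xi$ be i.i.d. centered normal vectors in $\mathbb R^k$, and let $\mathbf c\in\mathbb R^k$. Define $h(\mathbf y)=\max_l(c_l+y_l)$ and*
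$$p(\mathbf y)=\max_i\Pr\big\{c_i+y_i+\tau\xi_i>h\big(\rho(\mathbf y+\tau\boldsymbol\xi)\big)\big\}.$$
*Then $\Pr\{p(\mathbf Y)\ge\Phi(z)\}\le\bar\Phi(\tau z-2.2)$ for all $z\ge3$.*

**Proof.** Write $\mathbf Y=\mathbf A\mathbf g$ and $\boldsymbol\xi=\mathbf A\mathbf g'$, where $\mathbf g,\mathbf g'$ are independent with law $\gamma$. We first show that
$$1-\mathrm Ep(\mathbf Y)\ge\frac{\arccos\rho}{4\pi}. \tag{A.1}$$

Put $\mathbf g''=\rho(\mathbf g+\tau\mathbf g')$. The pair $(\mathbf g,\mathbf g'')$ is exchangeable and is as in (F2). Let $H(\mathbf g)=h(\mathbf A\mathbf g)$, and let $m$ be a median of $H(\mathbf g)$. Because $\gamma$ has no atoms, there is a Borel set $B$ with $\gamma(B)=1/2$ and $\{H<m\}\subseteq B\subseteq\{H\le m\}$.

Let $J$ be the smallest index attaining the maximum in $p(\mathbf Y)$. Let $D$ be the event $\{c_J+Y_J+\tau\xi_J>H(\mathbf g'')\}$, so that $\Pr(D)=\mathrm Ep(\mathbf Y)$. Since $J$ is a function of $\mathbf g$,
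$$\Pr\{\mathbf g\in B,\ \xi_J\le0\}\ge1/4 .$$
If this event and $D$ both occur, then $H(\mathbf g'')<c_J+Y_J\le H(\mathbf g)\le m$, and so $\mathbf g''\in B$. By exchangeability and (F2),
$$\Pr\{\mathbf g\in B,\ \mathbf g''\in B,\ H(\mathbf g'')<H(\mathbf g)\}\le\tfrac12\Pr\{\mathbf g\in B,\ \mathbf g''\in B\}\le\frac14-\frac{\arccos\rho}{4\pi}.$$
Subtracting gives (A.1).

Now let $S=\{\mathbf g:p(\mathbf A\mathbf g)\ge\Phi(z)\}$, and suppose that $\gamma(S)>\bar\Phi(\tau z-2.2)$. Applying (F3) to each probability in the definition of $p$ gives, for all $\mathbf g$,
$$p(\mathbf A\mathbf g)\ge\Phi\big(z-\operatorname{dist}(\mathbf g,S)/\tau\big).$$
By (F1), $\operatorname{dist}(\mathbf g,S)$ is stochastically no larger than $(N+\tau z-2.2)^+$, where $N$ is standard normal. Therefore
$$1-\mathrm Ep(\mathbf Y)\le\mathrm E\,\bar\Phi\Big(\min\Big\{z,\frac{2.2-N}{\tau}\Big\}\Big)\le\bar\Phi(3)+\bar\Phi(2.2\rho). \tag{A.2}$$

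The function $\rho\mapsto\arccos(\rho)/(4\pi)-\bar\Phi(2.2\rho)$ is concave on $[0,1]$. It exceeds $1/16-0.0600$ at $\rho=1/\sqrt2$, and it exceeds $1/24-0.029$ at $\rho=\sqrt3/2$. Both numbers are larger than $0.0014>\bar\Phi(3)$. Thus (A.2) contradicts (A.1). □

Define $T^\rho_{ij}(\mathbf y)=y_j-y_i+\frac{\rho}{1-\rho}L_i(\mathbf y)$. This equals $T_{ij}$ when $\rho=1/\sqrt2$. Since $y_j-y_i\le L_i(\mathbf y)$,
$$T^\rho_{ij}(\mathbf y)\le L_i(\mathbf y)/(1-\rho). \tag{A.3}$$

**Lemma A.2.** *With $\rho,\tau,\mathbf Y,\boldsymbol\xi$ as in Lemma A.1, for every $\Theta$, fixed $j$ and $z\ge3$,*
$$\Pr\Big\{\max_i\Pr\{T^\rho_{ij}(\Theta+\mathbf Y+\tau\boldsymbol\xi)<\theta_j-\theta_i\mid\mathbf Y\}\ge\Phi(z)\Big\}\le\bar\Phi(\tau z-2.2).$$

**Proof.** Take $\mathbf c=\rho\Theta$. For any vector $\mathbf w$, put $\widetilde w_l=w_l-w_j$. Direct substitution gives
$$(1-\rho)\big[T^\rho_{ij}(\Theta+\mathbf w)-(\theta_j-\theta_i)\big]=h(\rho\widetilde{\mathbf w})-(c_i+\widetilde w_i).$$
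Apply Lemma A.1 to the i.i.d. centered normal vectors $\widetilde{\mathbf Y}$ and $\widetilde{\boldsymbol\xi}$. □

For a smooth function $f$ on $\mathbb R^k$, let $|f|_m=\sup_{\mathbf w}\sum_{l_1,\ldots,l_m}|\partial_{l_1}\cdots\partial_{l_m}f(\mathbf w)|$. Let $\|\cdot\|_{\max}$ denote the largest absolute entry of a matrix. The following interpolation bound and the smoothing in Appendix A.5 follow the method of Chernozhukov et al. (2013).

**Lemma A.3.** *Let $\mathbf V_1,\ldots,\mathbf V_n$ be i.i.d. in $[-1,1]^k$, with mean zero, covariance $\Sigma'$ and average $\bar{\mathbf V}$. Let $\mathbf Z\sim N(0,\Sigma/n)$. If $f$ has bounded continuous derivatives through order three, then*
$$|\mathrm Ef(\bar{\mathbf V})-\mathrm Ef(\mathbf Z)|\le|f|_2\|\Sigma'-\Sigma\|_{\max}/n+|f|_3/n^2 .$$

**Proof.** Take $\mathbf Z$ independent of the $\mathbf V_l$. Put $\mathbf U=\sqrt t\,\bar{\mathbf V}+\sqrt{1-t}\,\mathbf Z$ and $\mathbf U'=\mathbf U-\sqrt t\,\mathbf V_1/n$. Symmetry and normal integration by parts give
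$$2\frac{d}{dt}\mathrm Ef(\mathbf U)=t^{-1/2}\mathrm E[\nabla f(\mathbf U)^\top\mathbf V_1]-n^{-1}\mathrm E\langle\nabla^2f(\mathbf U),\Sigma\rangle .$$
Expand the first term about $\mathbf U'$, which is independent of $\mathbf V_1$. It equals $n^{-1}\mathrm E\langle\nabla^2f(\mathbf U'),\Sigma'\rangle$ up to an error of at most $|f|_3/(2n^2)$. Replacing $\mathbf U'$ by $\mathbf U$ costs at most $|f|_3/n^2$. Integrating over $t\in(0,1)$ proves the bound. □

### A.2 Proof of Theorem 1

Part (a): This is Lemma A.2 with $\rho=1/\sqrt2$ and $\tau=1$.

Part (b): Suppose that $L_i(\Theta)>(2+\sqrt2)d$. By (A.3), $L_i(\widehat\Theta^*)\le d$ implies $T_{ib}(\widehat\Theta^*)<\theta_b-\theta_i$. The event in (b) is therefore contained in the event in (a) with $j=b$.

Part (c): We apply (F1) to each of several disjoint cells, as Fawzi et al. (2018) do for classifiers. Merge any systems for which $\theta_i+Z_i$ coincide almost surely, and write $\mathbf Z=\mathbf A\mathbf g$. Bootstrap ties now have probability zero, so the sets $B_i=\{\mathbf g:P_i^*(0)>1/2\}$ are disjoint. If $\theta_i<\theta_b$, then $B_i\subseteq\{\widehat\theta_i\ge\widehat\theta_b\}$, and hence $\gamma(B_i)\le1/2$.

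By (F3), $B_i$ contains every point at distance less than $z$ from $S_i=\{\mathbf g:P_i^*(0)\ge\Phi(z)\}$. The function $u\mapsto\Phi(\Phi^{-1}(u)-z)$ is convex and vanishes at zero. For inferior $i$, (F1) therefore gives
$$\gamma(S_i)\le\Phi\big(\Phi^{-1}(\gamma(B_i))-z\big)\le2\gamma(B_i)\bar\Phi(z).$$
Summing over inferior $i$ proves the bound.

For sharpness, take $\mathbf Z=(0,N,-N)^\top$ with $N$ standard normal, and $\Theta=(0,-\varepsilon,-\varepsilon)^\top$. The probability in (c) is $2\bar\Phi(z+\varepsilon)$. Let $\varepsilon\downarrow0$. □

### A.3 Proof of Theorem 2

*Upper bound.* Suppose that $P^*_M(d)\ge\Phi(z)$ and $L_M(\Theta)>Cd$. Given the data, $\widehat\theta_b^*-\widehat\theta_M^*$ is normal with some mean $-\mu\le0$ and standard deviation $s\ge0$. It is at most $d$ with probability at least $\Phi(z)$, so $\mu+d\ge zs$. Since $\mu\ge0$ and $x\le1$, we have $\mu+xd\ge xzs$. Thus $\Pr^*\{\widehat\theta_b^*-\widehat\theta_M^*\le xd\}\ge\Phi(xz)$, and
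$$\Pr{}^*\{T_{Mb}(\widehat\Theta^*)\le(x+\lambda)d\}\ge1-2\bar\Phi(xz)\ge\Phi(xz-0.3).$$
The last step holds because the normal hazard rate is at least 3 on $[3,\infty)$ and $e^{0.9}>2$. As $(x+\lambda)d\le Cd<\theta_b-\theta_M$, Theorem 1(a) gives the bound $\bar\Phi(xz-2.5)$.

*Lower bounds.* Take $d=1$ and independent systems. Fix $\Delta>C$, $0<m<\lambda$ and $0<s\le1/z$. System 1 has mean 0 and variance $s^2$. The others have mean $-\Delta$ and variance $m^2/(2\log k)$. Let $J$ be the sample best among systems $2,\ldots,k$.

The maximum of $k-1$ independent standard normals, divided by $\sqrt{2\log k}$, tends to one in probability. Hence, as $k\to\infty$,
$$\widehat\theta_J\to m-\Delta,\qquad\widehat\theta_J^*\to m-\Delta,\qquad\max_{l\ge2}\widehat\theta_l^*\to\sqrt2\,m-\Delta$$
in probability. Because $(\sqrt2-1)m<1$, it follows that
$$P_J^*(1)-\Phi\big((m-\Delta+1-\widehat\theta_1)/s\big)\to0$$
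in probability. So, on the event $\{\widehat\theta_1<m-\Delta\}$ and outside an event of vanishing probability, $M=J$ and $P_M^*(1)\ge\Phi(z)$. Therefore
$$\mathcal E(C,a)\ge\bar\Phi((\Delta-m)/s).$$

If $C<\lambda$, choose $C<\Delta<m<\lambda$ and let $s\downarrow0$. This proves (a). If $\lambda<C\le\lambda+1$, take $s=1/z$ and let $\Delta\downarrow C$ and $m\uparrow\lambda$. This gives $\bar\Phi(xz)$.

If $C>\lambda+1$, use two systems with $\theta_1-\theta_2=\Delta>C$, whose difference has standard deviation $s$. An error occurs whenever $\widehat\theta_2-\widehat\theta_1\ge zs$. This has probability $\bar\Phi(z+\Delta/s)$, which tends to $\bar\Phi(z)$ as $s\to\infty$.

The exponent follows from $\log\bar\Phi(u)\sim-u^2/2$. □

### A.4 Proof of Theorem 3

*Termination.* For any estimator,
$$L_M(\widehat\Theta^*)\le2\|\widehat\Theta^*-\widehat\Theta\|_\infty. \tag{A.4}$$
In the normal case, the bootstrap probability that the right side exceeds $d$ decays exponentially in the sample size. The sample size grows geometrically in $r$, whereas $z_r^2$ and $(z_r')^2$ are $O(\log(r+1))$. Both procedures therefore stop by a deterministic time.

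*Part (a), with elimination.* Say that stage $r$ *fails* if it begins with $b\in\mathcal I$ and either removes $b$ or selects a system that is not $\delta$-good. If no stage fails, the selection is $\delta$-good. By (A.3), either kind of failure implies that
$$\Pr{}^*\{T_{ib}(\widehat\Theta^*)<\theta_b-\theta_i\}\ge\Phi(z_r)\quad\text{for some }i\in\mathcal I .$$
Given the earlier stages, $\mathcal I$ is fixed and the new data follow model (1). Since $z_r>3.04$, Theorem 1(a) bounds the failure probability by $\alpha/(r(r+1))$. These bounds sum to $\alpha$.

*Part (a), fully sequential.* We use geometric blocks, in the manner of Darling and Robbins (1967). Put $\rho=\sqrt{\kappa/2}$, so that $\tau=\sqrt{2/\kappa-1}$ and $d=(1-\rho)\delta$.

Let $\mathbf W_s$ be a Brownian motion with covariance $s\Sigma$ and natural filtration $\mathcal F_s$. Comparing covariances shows that the errors of the successive sample means have the joint law of $(\mathbf W_{1/n})_{n\ge1}$. Block $r$ corresponds to the times $s=1/n\in(s_0,\kappa s_0]$, where $s_0=1/(n_0\kappa^r)$.

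Put $a=\bar\Phi(z'_r)/2$, and let $\Gamma_i=\{\mathbf w:L_i(\Theta+\mathbf w)\le d\}$, a convex set. Let $s^*$ be the smallest of the times in this block at which some system that is not $\delta$-good meets the threshold. Let $J$ be the first such system. Set $s^*=\infty$ if there is no such time. Then $s^*$ is a stopping time for $\mathcal F_s$.

On $\{s^*<\infty\}$, an independent $\boldsymbol\xi\sim N(0,\Sigma)$ satisfies $\mathbf W_{s^*}+\sqrt{s^*}\boldsymbol\xi\in\Gamma_J$ with conditional probability at least $1-a>1/2$. By symmetry of $\boldsymbol\xi$ and convexity, $\mathbf W_{s^*}\in\Gamma_J$. Shrinking the noise can therefore only increase this probability. Since $0<2s_0-s^*\le s^*$,
$$\Pr\{\mathbf W_{2s_0}\in\Gamma_J\mid\mathcal F_{s^*}\}\ge1-a .$$
By Markov's inequality, with conditional probability at least $1/2$ given $\mathcal F_{s^*}$,
$$\Pr\{\mathbf W_{2s_0}\in\Gamma_J\mid\mathcal F_{\kappa s_0}\}\ge1-2a=\Phi(z'_r).$$

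By (A.3), $\mathbf w\in\Gamma_J$ implies $T^\rho_{Jb}(\Theta+\mathbf w)\le\delta<\theta_b-\theta_J$. Apply Lemma A.2 with $\mathbf Y=\mathbf W_{\kappa s_0}$ and $\tau\boldsymbol\xi=\mathbf W_{2s_0}-\mathbf W_{\kappa s_0}$. This gives
$$\Pr\{s^*<\infty\}\le2\bar\Phi(\tau z'_r-2.2)=\alpha/(r(r+1)).$$
Sum over $r$.

*Part (b).* At stage $r$, consider the values $\Delta=\max\{\Delta_j,\delta\}$ for which $n_r\ge81Q(\Delta,z_r)^2$. Restrict the seminorms to the systems in contention. Since $\|\cdot\|_\Delta$ is nonincreasing in $\Delta$, the inequality $\|\widehat\Theta-\Theta\|_\Delta\le1/9$ holds for all these values at once, except with probability at most $\bar\Phi(z_r)$. Also, $\sum_r\bar\Phi(z_r)\le\alpha$. So with probability at least $1-2\alpha$, no stage fails and these inequalities hold at every stage.

Work on this event. Suppose that $j$ is in contention at stage $r_j$, and put $\Delta=\max\{\Delta_j,\delta\}$. With bootstrap probability at least $\Phi(z_{r_j})$ we have $\|\widehat\Theta^*-\Theta\|_\Delta\le2/9$, which implies $L_b(\widehat\Theta^*)\le2\Delta/9$.

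If $\Delta\le(3+\sqrt2)d$, then $2\Delta/9<d$, and the procedure stops. Otherwise $\Delta=\Delta_j$, so $j\ne M$, and the same bootstrap event gives
$$T_{bj}(\widehat\Theta^*)\le-\Delta+\tfrac29(2+\sqrt2)\Delta<-d .$$
The procedure then stops or removes $j$. In either case, $j$ receives at most $n_1+\cdots+n_{r_j}<2n_{r_j}$ replications. □

### A.5 Proof of Theorem 4

Termination follows from (A.4) and Hoeffding's inequality. Below, $K$ denotes universal constants that may change from line to line.

Condition on the stages before $r$, with $b\in\mathcal I$. Write $n=n_r$, $z=z_r$, $\mathbf e=\widehat\Theta-\Theta$ and $\mathbf e^*=\widehat\Theta^*-\widehat\Theta$. Define
$$u_i(\mathbf w)=T_{ib}(\Theta+\mathbf w)-(\theta_b-\theta_i).$$
By (A.3) and the definition of $\eta$, failure of the stage implies
$$\max_{i\in\mathcal I}\Pr{}^*\{u_i(\mathbf e+\mathbf e^*)\le-\eta\}\ge\Phi(z). \tag{A.5}$$

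Put $\ell=\log k$, $\nu=n\eta^{3/2}/\ell$ and $\zeta=\nu^{-1/2}$. We may assume that $n_0\eta^{3/2}/\ell$ exceeds a large universal constant, since otherwise the theorem is trivial for large $K$. In particular, $\zeta\le1$ and $\bar\Phi(z)+3\zeta\le\bar\Phi(3)$.

*Smoothing the bootstrap event.* The function $s_\beta(\mathbf y)=\beta^{-1}\log\sum_le^{\beta y_l}$ exceeds $\max_ly_l$ by an amount between 0 and $\ell/\beta$. Differentiation gives $|s_\beta|_m\le6\beta^{m-1}$ for $m=1,2,3$. Fix a smooth nonincreasing function $\psi$ that equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$.

Let $\widetilde u_i$ be $u_i$ with its maximum replaced by $s_\beta$, where $\beta=2\lambda\ell/\eta$. Then $u_i\le\widetilde u_i\le u_i+\eta/2$. The function $f_i=\psi(1+2\widetilde u_i/\eta)$ satisfies
$$\mathbf 1\{u_i\le-\eta\}\le f_i\le\mathbf 1\{u_i<0\},\qquad|f_i|_m\le K\ell^{m-1}\eta^{-m}\quad(m=1,2,3).$$

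Let $\Sigma$ be the output covariance, and let $\widehat\Sigma$ be its empirical version with divisor $n$. Let $\mathbf Z,\mathbf Z^*$ be i.i.d. $N(0,\Sigma/n)$. The function $G_i(\mathbf w)=\mathrm Ef_i(\mathbf w+\mathbf Z^*)$ obeys the same derivative bounds as $f_i$. Hoeffding's inequality and a union bound give $\mathrm E\|\widehat\Sigma-\Sigma\|_{\max}\le K\sqrt{\ell/n}$. Applying Lemma A.3 conditionally on the data,
$$\mathrm E\sup_{i,\mathbf w}\big|\mathrm E^*f_i(\mathbf w+\mathbf e^*)-G_i(\mathbf w)\big|\le\frac{K\ell^{3/2}}{n^{3/2}\eta^2}+\frac{K\ell^2}{n^2\eta^3}\le K\nu^{-3/2}.$$
By Markov's inequality, outside an event of probability $K/\nu$, (A.5) implies $\max_iG_i(\mathbf e)\ge\Phi(z)-\zeta$.

*Smoothing the data event.* Let $\mathbf G=(G_i)_{i\in\mathcal I}$, and define
$$q=s_{\ell/\zeta}\circ\mathbf G,\qquad\chi=\psi\big((\Phi(z)-\zeta-q)/\zeta\big).$$
Then
$$\mathbf 1\{\max_iG_i\ge\Phi(z)-\zeta\}\le\chi\le\mathbf 1\{\max_iG_i\ge\Phi(z)-3\zeta\}.$$
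The chain rule gives $|q|_m\le K(\ell/\zeta)^{m-1}\eta^{-m}$, and hence $|\chi|_3\le K\ell^2\zeta^{-3}\eta^{-3}$. By Lemma A.3,
$$|\mathrm E\chi(\mathbf e)-\mathrm E\chi(\mathbf Z)|\le K\zeta^{-3}\nu^{-2}=K\nu^{-1/2}.$$

*Applying the normal bound.* Put $\Psi(a)=\Phi(\Phi^{-1}(a)+2.2)$. Since $G_i(\mathbf w)\le\Pr\{u_i(\mathbf w+\mathbf Z^*)<0\}$, Theorem 1(a) gives
$$\mathrm E\chi(\mathbf Z)\le\Psi(\bar\Phi(z)+3\zeta).$$
The function $\Psi$ is concave with $\Psi(0)=0$, and so it is subadditive. The Cauchy–Schwarz inequality for the likelihood ratio of $N(2.2,1)$ to $N(0,1)$ gives $\Psi(a)\le e^{2.42}\sqrt a$.

Stage $r$ therefore fails with probability at most $\alpha/(r(r+1))+K\nu^{-1/4}$. Since $\nu$ doubles at each stage, summing over $r$ completes the proof. □

### A.6 Proof of Theorem 5

Choose $R$ so large that a vector $\boldsymbol\xi\sim N(0,\Sigma)$ satisfies
$$\Pr\big\{2\|\boldsymbol\xi\|_\infty<\sqrt{2^{R-1}t_0}/C\big\}>\Phi(z_R).$$
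This is possible because $z_R^2=O(\log R)$. By (A.4) and (ii), the procedure stops by stage $R$ with probability tending to one.

Fix $r\le R$ and a set $\mathcal I$ containing $b$. There are finitely many such choices. Define $\eta$ as in Theorem 4, and use the notation $n,\mathbf e,\mathbf e^*,u_i,\Psi$ of Appendix A.5. Let $\mathbf Z,\mathbf Z^*$ be i.i.d. $N(0,\Sigma/n)$. Failure of the stage again implies (A.5). The quantity $\eta\sqrt n$ has a positive limit, and each $u_i$ is 7-Lipschitz in the supremum norm, whatever the value of $\Theta$.

Measure Prokhorov distance using the supremum norm. By (i) and (ii), there is $\varepsilon=\varepsilon(\delta)\to0$ with two properties. The law of $\sqrt n\,\mathbf e$ is within $\varepsilon$ of $N(0,\Sigma)$. With probability at least $1-\varepsilon$, so is the bootstrap law of $\sqrt n\,\mathbf e^*$.

On the latter event, (A.5) implies that $\mathbf e$ belongs to
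$$A=\Big\{\mathbf w:\max_i\Pr\{u_i(\mathbf w+\mathbf Z^*)\le-\eta+7\varepsilon/\sqrt n\}\ge\Phi(z_r)-\varepsilon\Big\}.$$
For small $\delta$ we have $14\varepsilon/\sqrt n<\eta$. The $\varepsilon/\sqrt n$ neighborhood of $A$ is then contained in
$$A'=\Big\{\mathbf w:\max_i\Pr\{u_i(\mathbf w+\mathbf Z^*)<0\}\ge\Phi(z_r)-\varepsilon\Big\}.$$
By Theorem 1(a), for small $\delta$ the failure probability of the stage is at most
$$\Pr\{\mathbf Z\in A'\}+2\varepsilon\le\Psi(\bar\Phi(z_r)+\varepsilon)+2\varepsilon ,$$
which tends to $\alpha/(r(r+1))$. Summing over $r\le R$ proves the theorem. □
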